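# THE EFFECT OF A CONDITION NUMBER CONSTRAINT ON GRAPH SELECTION BY $L_1$ PENALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** A bound on the condition number involves only eigenvalues, so it is not expected to help an $L_1$ penalized estimator locate the zeros of a precision matrix. We show that it can, and find three sharp thresholds for the constrained estimator of Guo and Zhang (2017). When the variables form large clusters driven by correlated factors, an active constraint makes the connected components of the estimate equal to the clusters, provided $\log p=o(n)$. This includes models in which the graphical lasso fails at every penalty level, even given the population correlation matrix. For equicorrelated cliques of size $m$, the constraint lowers the sample size needed for sign consistency from at least order $m^2/\log p$ to an explicit multiple of $m$. For independent pairs with correlation $\rho$, it lowers the threshold for $n\rho^2/\log p$ from $(2+\sqrt2)^2$ to $8$. The lower bounds on the sample size hold simultaneously for all tuning parameters.

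*Key words and phrases:* Condition number, graphical lasso, precision matrix, sign consistency, variable clustering.

## 1. Introduction

The zeros of a Gaussian precision matrix define its conditional independence graph, which is commonly estimated by the graphical lasso (Friedman, Hastie and Tibshirani (2008); Rothman et al. (2008)). Two limitations of this method are familiar. Its standard selection guarantee requires a sample size that is quadratic in the maximum degree (Ravikumar et al. (2011)). Also, its connected components are exactly those found by thresholding the sample correlations (Witten, Friedman and Simon (2011); Mazumder and Hastie (2012); see also Fattahi and Sojoudi (2019)). It therefore performs single linkage clustering, which led Tan, Witten and Shojaie (2015) to recommend a separate clustering step.

A different line of work controls conditioning. Won et al. (2013) showed that maximizing the likelihood under a condition number bound clips the sample eigenvalues. Oh, Rajaratnam and Won (2015) and Guo and Zhang (2017) combined this bound with the $L_1$ penalty. Guo and Zhang proved that, in typical high-dimensional settings, the constrained estimator needs the penalty to be consistent. Their positive result takes the bound above the true condition number, where the estimator equals the unconstrained one with probability tending to one.

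We ask the converse question. Does the penalty ever need the constraint in order to find the right graph? We answer yes in three models, with the bound set low enough to be active. The reason is that eigenvalue clipping is constant at both ends of the spectrum. Moderate perturbations inside a clipped eigenspace do not change the estimate, so the penalty has to cancel only what remains. The estimator can then delete correlations far above the penalty level and retain edges far below the noise level.

We know of no earlier selection theory for this estimator with an active constraint. Our proofs use the primal-dual witness method of Ravikumar et al. (2011). Certificates with a spectral multiplier have been used for sparse principal components (Lei and Vu (2015)), latent variable graphical models (Chandrasekaran, Parrilo and Willsky (2012)), and semidefinite clustering (Bunea et al. (2020)). Those programs have an explicit rank parameter or trace penalty. Here the condition number bound supplies the multiplier.

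Section 2 states the results. Section 3 characterizes the solution of the optimization problem, and Section 4 discusses the choice of the bound. All proofs are in the Appendix.

For a symmetric matrix $A$, let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its eigenvalues and $|A|_1=\sum_{i\ne j}|A(i,j)|$. We write $\|A\|_2$ for the spectral norm, $\|A\|_\infty$ for the largest absolute row sum, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix or vector. Scalar functions act on symmetric matrices through their eigenvalues, and $J$ is the matrix of ones. Put $\eta_n=\{\log(p)/n\}^{1/2}$. The positive constants $c$ and $C$ do not depend on $n$, and $\epsilon\in(0,1)$ is fixed. "With high probability" means with probability tending to one.

## 2. The Graph Selected by the Constrained Estimator

Let $R$ be the sample correlation matrix of $n$ i.i.d. vectors in $\mathbb R^p$ with correlation matrix $\Gamma_0$, and let $\Omega_0=\Gamma_0^{-1}$. For $\mu>0$ and $\kappa\in[1,\infty]$, let $\widehat\Omega_{\mu,\kappa}$ be the unique solution of

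$$
\begin{cases}
\underset{\Omega\succ0}{\text{minimize}} & L(\Omega)=-\log\det\Omega+\operatorname{tr}(R\Omega)+\mu|\Omega|_1,\\
\text{subject to} & \lambda_{\max}(\Omega)\le\kappa\,\lambda_{\min}(\Omega).
\end{cases}\tag{2.1}
$$

The estimator of Guo and Zhang (2017) rescales this matrix by the sample standard deviations, which preserves all signs. Its graph joins $i$ and $j$ when $\widehat\Omega_{\mu,\kappa}(i,j)\neq0$. We call it *sign correct* if every entry has the same sign as in $\Omega_0$, zeros included.

The case $\kappa=\infty$ is the correlation-based graphical lasso. The thresholding theorem cited above states that

$$
\widehat\Omega_{\mu,\infty}\text{ has the same components as the graph }\{(i,j):|R(i,j)|>\mu\}.\tag{2.2}
$$

### 2.1. Connected components: correlated clusters

Partition the variables into unknown clusters $G_1,\dots,G_K$ of sizes $m_k$, ranging from $m_{\min}$ to $m_{\max}$. Suppose

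$$
\Gamma_0=B\Phi B^T+\Psi .
$$

The $k$th column $b_k$ of $B$ holds the loadings of cluster $k$ and vanishes outside $G_k$. The matrix $\Phi$ is the correlation matrix of the $K$ factors, and $\Psi\succ0$ is block diagonal along the clusters. The number $K$ may grow with $n$. With $a_k=\|b_k\|_1/\|b_k\|_2^2$, we use three conditions.

**A1.** $|b_k(i)|\ge c$ for $i\in G_k$, $\lambda_{\min}(\Phi)\ge c$, and $\|\Psi\|_\infty\le C$.

**A2.** $\|R-\Gamma_0\|_{\max}\le\delta_n$ with high probability, $\mu_n\to0$, and $\delta_n+1/m_{\min}=o(\mu_n)$.

**A3.** $\max_{k\ne l}|\Phi(k,l)|\,(a_k\|b_l\|_{\max}+a_l\|b_k\|_{\max})\le1-c$.

For sub-Gaussian standardized variables with $\eta_n\to0$, one can take $\delta_n=C\eta_n$. With equal loadings, A3 asks that the absolute factor correlations stay below $1/2$. Define

$$
T(\kappa)=\lambda_{\max}(\widehat\Omega_{\mu_n,\kappa}^{-1}),\qquad \gamma_n=\lambda_K(B\Phi B^T).
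$$

Under A1, $cm_{\min}\le\gamma_n\le\min_k\|b_k\|_2^2$.

**Theorem 1** (recovery of the clusters)**.** *Under A1–A3, with high probability the following hold for all $\kappa\in[1,\infty]$.*

1. *If $T(\kappa)\le(1-\epsilon)\gamma_n$, then no edge of $\widehat\Omega_{\mu_n,\kappa}$ joins two clusters.*
2. *If $2\mu_nm_{\max}\le T(\kappa)\le(1-\epsilon)\gamma_n$, then its connected components are exactly $G_1,\dots,G_K$.*
3. *Suppose also that $\mu_np=o(m_{\min})$ and $\min_k\max_{l\ne k}|\Phi(k,l)|\ge c$. If $T(\kappa)\ge(1+\epsilon)\gamma_n$, then some edge joins two clusters.*

Section 4 shows that $T(\kappa)\le\kappa$, and that every value in the window of part 2 is attained. Thus, for growing clusters of comparable sizes, $\log p=o(n)$ suffices for exact recovery. Correlations of constant size between clusters are deleted although $\mu_n\to0$.

For example, let nine tenths of the loadings in each cluster equal $0.8$ and the rest $0.2$. Let all factor correlations equal $0.4$, and let $\Psi$ be diagonal. The left side of A3 is below $0.82$. A weakly loaded variable has no correlation above $0.16$, while correlations between clusters reach $0.256$. By (2.2), the graphical lasso either merges clusters or isolates the weak variables, even if $R=\Gamma_0$.

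For two clusters of size $m$ with equal loadings and positively correlated factors, $\gamma_n$ is $m$ times the difference between the within-cluster and between-cluster correlations. To leading order this is Ward's merging cost, which takes the place of the single linkage criterion.

The target in Theorem 1 is the partition, since $\Omega_0$ is not block diagonal when $\Phi\ne I$. Procedures designed for such partitions also work with logarithmic sample sizes (Bunea et al. (2020); Bing, Bunea and Wegkamp (2023)). Theorem 1 shows that (2.1) does so without being given $K$ or a factor model.

### 2.2. Sign consistency: large cliques

We next consider the edges inside the clusters.

**B1.** The data are Gaussian, $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)$, $\mu_n\to0$, and $\eta_n+1/m_{\min}=o(\mu_n)$.

Let $\psi_{\max}$ and $\bar\psi$ be the maximum and the mean of the $\psi_i$, and define

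$$
\rho=1-\bar\psi,\qquad d_n=\psi_{\max}\big(1+\sqrt{m_{\max}/n}\big)^2-\bar\psi,\qquad \kappa_n^*=\rho/d_n .
$$

Write $R_k$ for the block of $R$ on $G_k$, and $s_k$ for the vector of signs of its loadings. Let $\theta_k$ and $u_k$ be the leading eigenvalue and unit eigenvector of $R_k-\mu_n(s_ks_k^T-I)$. Vectors on $G_k$ are extended by zeros when needed.

**Theorem 2** (exact form of the estimator)**.** *Assume A1 and B1. Assume also either A3, or that the largest absolute loading is at most $7/4$ times the smallest. If $1<\kappa_n\le(1-\epsilon)\kappa_n^*$ and $\kappa_n(\eta_n+1/m_{\min})\to0$, then with high probability*

$$
\widehat\Omega_{\mu_n,\kappa_n}=\frac1h\Big\{I-(1-\kappa_n^{-1})\sum_{k=1}^Ku_ku_k^T\Big\},\qquad h=1-\frac{1-\kappa_n^{-1}}{p}\sum_{k=1}^K\theta_k,\tag{2.3}
$$

*and $u_k$ has the signs $\pm s_k$. The graph is then the union of the cliques on $G_1,\dots,G_K$. If $\Phi=I$, the estimator is sign correct.*

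Under the second alternative, factor correlations may be any constants close to one, subject to A1. The threshold $\kappa_n^*$ is sharp in the following model.

**B2.** The data are Gaussian and form independent blocks of size $m$, with a fixed common correlation $\rho\in(0,1)$ inside each block. Moreover, $\log p=o(n)$ and $n\log p=o(m^2)$.

Here $\kappa_n^*=\rho/\{(1-\rho)(2\sqrt{m/n}+m/n)\}$. The last requirement on $\kappa_n$ in Theorem 2 follows from $\kappa_n\le\kappa_n^*$.

**Theorem 3** (failure above the threshold)**.** *Under B2, with high probability there are no $\mu>0$ and $\kappa\in[1,\infty]$ with $\kappa\ge(1+\epsilon)\kappa_n^*$ for which $\widehat\Omega_{\mu,\kappa}$ is sign correct.*

Suppose $m/n\to y$ under B2. By Theorems 2 and 3, some choice of tuning parameters gives sign consistency if

$$
(1-\rho)(1+\sqrt y)^2<1,
$$

and no choice, even a data-dependent one, does so if the inequality is strictly reversed. When $\rho>3/4$, the sample size may be smaller than the degree. Taking $\kappa=\infty$ in Theorem 3 shows that the graphical lasso fails throughout the range of B2, which extends to $n=o(m^2/\log p)$.

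The gain is compatible with consistent estimation. Under B2 with $m=o(n)$, take $\kappa_n=\kappa_n^*/2$ and $\mu_n=\sqrt{m/n}$. The estimator is then sign consistent, and

$$
\|\widehat\Omega_{\mu_n,\kappa_n}-\Omega_0\|_\infty=O_{\rm P}(\sqrt{m/n}).\tag{2.4}
$$

The partial correlations in B2 have order $1/m$, below the noise level $n^{-1/2}$. This does not contradict lower bounds over all graphs of a given degree (Wang, Wainwright and Ramchandran (2010)), because the gain comes from a preference for cliques. Thresholding $R$ would also find the cliques in B2. In the next model, the constrained estimator improves on thresholding as well.

### 2.3. Sign consistency: weakly correlated pairs

**C1.** The data are Gaussian and form $p/2$ independent pairs, each with correlation $r\eta_n$. Here $r>0$ is fixed, $p\to\infty$, and $\eta_n\to0$.

**Theorem 4** (sharp thresholds for pairs)**.** *Under C1, the following hold with high probability.*

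1. *If $r>2\sqrt2$, then $\widehat\Omega_{\mu_n,\kappa_n}$ is sign correct for $\mu_n=t\eta_n$ with fixed $t\in(\sqrt2,r-\sqrt2)$ and $0<\kappa_n-1=o(\eta_n)$.*
2. *If $r<2\sqrt2$, then no $\widehat\Omega_{\mu,\kappa}$ is sign correct.*
3. *Some $\widehat\Omega_{\mu,\infty}$ is sign correct if $r>2+\sqrt2$, and none is if $r<2+\sqrt2$. Recovery of the graph by thresholding $R$ has the same threshold.*

This model satisfies the eigenvalue and irrepresentability conditions of Guo and Zhang (2017). Even there, an active bound reduces the required sample size by the factor $8/(2+\sqrt2)^2\approx0.69$. The two constants also arise in Gaussian planted matching, for row-wise maximization and for thresholding. Maximum likelihood over matchings does better than both (Dai, Cullina and Kiyavash (2023)).

## 3. Characterizing the Solution of (2.1)

For $0<h\le T$, define

$$
f_{h,T}(x)=\frac1{\min\{\max(x,h),T\}},\qquad \mathcal B(h,T)=\{\Omega:T^{-1}I\preceq\Omega\preceq h^{-1}I\}.
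$$

Call $Y$ *admissible for $\Omega$* if $Y=R+\mu Z$, where $Z$ is a subgradient of $|\cdot|_1$ at $\Omega$. That is, $Z$ is symmetric with zero diagonal, $\|Z\|_{\max}\le1$, and $Z(i,j)=\operatorname{sign}\Omega(i,j)$ on the edges of $\Omega$.

**Proposition 1.**

(a) *$\Omega$ minimizes $L$ over $\mathcal B(h,T)$ if and only if $\Omega=f_{h,T}(Y)$ for some $Y$ admissible for $\Omega$.*

(b) *If, in addition, $T=\kappa h$ and $\operatorname{tr}(Y\Omega)=p$, then $\Omega=\widehat\Omega_{\mu,\kappa}$.*

(c) *The matrix $\widehat\Omega=\widehat\Omega_{\mu,\kappa}$ satisfies $\operatorname{tr}(R\widehat\Omega)+\mu|\widehat\Omega|_1=p$ and $\lambda_{\min}(\widehat\Omega)\le1\le\lambda_{\max}(\widehat\Omega)$. It minimizes $L$ over every $\mathcal B(h,T)$ that contains it and has $T\le\kappa h$.*

The estimator is therefore the clipping rule of Won et al. (2013), applied to a matrix within $\mu$ of $R$ entrywise. One half of (2.2) survives: the constraint can split the components of the thresholded graph but cannot merge them, as also follows from the invariance argument of Vu (2018). The other half fails because $f_{h,T}(Y)$ can be block diagonal when $Y$ is not.

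## 4. Tuning Parameter Selection

The quantity $T(\kappa)$ in Theorem 1 is observable.

**Proposition 2.** *The function $T$ is continuous on $[1,\infty)$, and $1\le T(\kappa)\le\kappa$. Under A1 and A2, with high probability it takes every value in $[1,(1-\epsilon)\gamma_n]$.*

Suppose A1–A3 hold and $\mu_np=o(m_{\min})$. Then, with high probability, the equation

$$
T(\kappa)=2\mu_np
$$

has a root, and every root recovers the clusters exactly. This rule uses neither $K$ nor the cluster sizes. We do not know whether the constant in A3, or the lower end of the window in Theorem 1, can be improved.

## Appendix: Proofs

We drop the subscript $n$ and write $f$ for $f_{h,T}$.

### A.1. Proof of Proposition 1

By the subdifferential sum rule, $\Omega$ minimizes $L$ over $\mathcal B(h,T)$ exactly when, for some $Y$ admissible for $\Omega$, it minimizes the strictly convex function $-\log\det\Omega'+\operatorname{tr}(Y\Omega')$ there. At $f(Y)$ this function has gradient

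$$
Y-f(Y)^{-1}=M_1-M_2,\qquad M_1=(Y-TI)_+,\quad M_2=(hI-Y)_+.\tag{A.1}
$$

We have $M_1f(Y)=M_1/T$ and $M_2f(Y)=M_2/h$. Hence $\operatorname{tr}[(M_1-M_2)\{\Omega'-f(Y)\}]\ge0$ for all $\Omega'\in\mathcal B(h,T)$. The minimizer is thus $f(Y)$, which proves (a).

In (b), $0=\operatorname{tr}\{(M_1-M_2)\Omega\}=\operatorname{tr}M_1/T-\operatorname{tr}M_2/h$, so $\operatorname{tr}M_1=\kappa\operatorname{tr}M_2$. For any $\Omega'$ feasible in (2.1), convexity gives

$$
L(\Omega')-L(\Omega)\ge\operatorname{tr}\{(M_1-M_2)\Omega'\}\ge\{\kappa\lambda_{\min}(\Omega')-\lambda_{\max}(\Omega')\}\operatorname{tr}M_2\ge0 .
$$

For (c), differentiating $L(t\widehat\Omega)$ at $t=1$ gives the identity. It implies $p\ge\lambda_{\min}(\widehat\Omega)\operatorname{tr}R$, so $\lambda_{\min}(\widehat\Omega)\le1$. Together with $L(\widehat\Omega)\le L(I)=p$, it also implies $\det\widehat\Omega\ge1$. The last claim holds because such a set $\mathcal B(h,T)$ lies inside the feasible set. ∎

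### A.2. Two lemmas

Assume A1 and A2, and work on the event $\|R-\Gamma_0\|_{\max}\le\delta$. Let $Y_k=R_k+\mu Z_k$, where $Z_k$ is any symmetric matrix with $\|Z_k\|_{\max}\le1$. All error terms are uniform in $k$ and $Z_k$.

**Lemma 1.** *We have $\lambda_1(Y_k)=\{1+O(\mu)\}\|b_k\|_2^2$ and $\lambda_2(Y_k)\le\{1+o(1)\}\mu m_k$. Some leading eigenvector $w_k$ satisfies*

$$
\big\|w_k-b_k-\mu Z_kb_k/\|b_k\|_2^2\big\|_{\max}=o(\mu).
$$

*In particular, $\|w_k-b_k\|_{\max}\le\{a_k+o(1)\}\mu$, and $w_k$ has the signs of $b_k$.*

*Proof.* Put $F=Y_k-b_kb_k^T$. Then

$$
\|F\|_2\le\|F\|_\infty\le C+(\delta+\mu)m_k=\{1+o(1)\}\mu m_k .
$$

Since $\|b_k\|_2^2\ge cm_k$, Weyl's inequality gives the eigenvalue bounds. Let $\theta=\lambda_1(Y_k)$. As $\theta>\|F\|_2$, the leading eigenvector is not orthogonal to $b_k$, and we can scale it so that $b_k^Tw_k=\theta$. The eigenvalue equation becomes $w_k=b_k+Fw_k/\theta$, which gives $\|w_k-b_k\|_{\max}=O(\mu)$. Substitute this on the right side, and use $\|F-\mu Z_k\|_\infty=o(\mu m_k)$.  ∎

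**Lemma 2.** *Suppose the $Y_k$ have leading eigenvectors with $\|w_k-b_k\|_{\max}\le\{a_k'+o(1)\}\mu$, where the $a_k'$ are bounded and satisfy A3 in place of the $a_k$. Let $Y=\operatorname{diag}(Y_1,\dots,Y_K)$ and $h\le T\le(1-\epsilon)\gamma$. For large $n$, there is a symmetric $Y'$ that has the same diagonal blocks as $Y$, is entrywise within $\mu$ of $R$ elsewhere, and satisfies $f(Y')=f(Y)$.*

*Proof.* Let $Q=(w_1,\dots,w_K)$ and $Y'=Y+Q(\Phi-I)Q^T$. For $i\in G_k$ and $j\in G_l$ with $k\ne l$,

$$
|Y'(i,j)-R(i,j)|\le|\Phi(k,l)|\,|w_k(i)w_l(j)-b_k(i)b_l(j)|+\delta\le(1-c)\mu+o(\mu).
$$

The column space $V$ of $Q$ is invariant under $Y$ and $Y'$, and the two matrices agree on $V^\perp$. It suffices to show that both are at least $TI$ on $V$.

For $Y$, this follows from Lemma 1 and $\gamma\le\min_k\|b_k\|_2^2$. For $Y'$, put $D=\operatorname{diag}(\|b_k\|_2^2)$. In the basis $w_k/\|w_k\|_2^2$, the quadratic form of $Y'-TI$ has matrix

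$$
\Phi-I+\operatorname{diag}\Big\{\frac{\lambda_1(Y_k)-T}{\|w_k\|_2^2}\Big\}=\Phi-TD^{-1}+\operatorname{diag}\{o(1)\}.
$$

Since $\gamma=\lambda_{\min}(D^{1/2}\Phi D^{1/2})$, we have $\Phi\succeq\gamma D^{-1}$. Hence $\Phi-TD^{-1}\succeq\epsilon\Phi\succeq\epsilon cI$, and the form is positive for large $n$. ∎

### A.3. Proofs of Theorem 1 and Proposition 2

Let $\widehat\Omega=\widehat\Omega_{\mu,\kappa}$, $T=T(\kappa)$, and $h=1/\lambda_{\max}(\widehat\Omega)\le1$.

*Part 1.* For each $k$, minimize the objective with input $R_k$ over the $m_k\times m_k$ version of $\mathcal B(h,T)$. By Proposition 1(a), the solution is $\Omega_k=f(Y_k)$ with $Y_k$ admissible for $\Omega_k$. Lemmas 1 and 2 give $\operatorname{diag}(\Omega_k)=f(Y')$, with $Y'$ admissible for this block diagonal matrix. It therefore minimizes $L$ over $\mathcal B(h,T)$. By Proposition 1(c) and strict convexity, it equals $\widehat\Omega$.

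*Part 2.* Now $h\le1<T$ and $\lambda_2(Y_k)<T<\lambda_1(Y_k)$. So $1/T$ is a simple eigenvalue of $\Omega_k$, and its eigenvector $w_k$ has no zero entry on $G_k$. If $G_k$ were disconnected, the restriction of $w_k$ to one component would be a second, independent eigenvector.

*Part 3.* Suppose $\widehat\Omega$ is block diagonal, and write $\widehat\Omega=f(Y)$ with $Y$ admissible. Then

$$
\|Y-B\Phi B^T\|_2\le C+(\delta+\mu)p=o(m_{\min}).
$$

It follows that $\|M_2\|_2=o(m_{\min})$ in (A.1). For each $k$, some off-diagonal block $(k,l)$ of $B\Phi B^T$ has norm at least $cm_{\min}$. That block of $\widehat\Omega^{-1}$ is zero, so by (A.1) that block of $M_1$ is nonzero.

The columns of $M_1$ lie in the eigenspace of $\widehat\Omega$ for $1/T$. By block diagonality, so do their restrictions to the clusters. This eigenspace thus has dimension at least $K$. Since $h<T$, we obtain $T\le\lambda_K(Y)=\gamma+o(m_{\min})$, a contradiction. ∎

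*Proof of Proposition 2.* The bounds follow from Proposition 1(c), which places all eigenvalues of $\widehat\Omega_{\mu,\kappa}$ in $[1/\kappa,\kappa]$ and the smallest at or below one.

Let $\kappa_j\to\kappa$, and let $\Omega'$ be a limit point of the corresponding solutions. It is feasible for $\kappa$. For $t\in(0,1)$, the matrix $(1-t)\widehat\Omega_{\mu,\kappa}+tI$ is feasible for $\kappa_j$ when $j$ is large. Letting $j\to\infty$ and then $t\to0$ gives $L(\Omega')\le L(\widehat\Omega_{\mu,\kappa})$. Continuity follows from uniqueness.

For large $\kappa$, the solution is the unconstrained one, whose inverse is an admissible matrix $Y$. Then $T(\kappa)=\lambda_1(Y)\ge\lambda_1(Y_1)\ge(1-\epsilon)\gamma$ by Lemma 1. The intermediate value theorem completes the proof. ∎

### A.4. Proofs of Theorem 2 and (2.4)

For Gaussian data we may take unit variances. Centering reduces the data to $n-1$ independent centered rows. Let $S$ be the sample covariance matrix. By Bernstein's inequality, $\|S-\Gamma_0\|_{\max}$ and $\|R-\Gamma_0\|_{\max}$ are at most $\delta=C\eta$ with high probability.

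The data matrix on $G_k$ is a rank-one matrix plus $N_k\Psi_k^{1/2}$, where $N_k$ has independent standard normal entries. We use the following bound of Davidson and Szarek (2001). The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$.

Changing the signs of variables, assume all loadings are positive. Set $Y_k=R_k-\mu(J-I)$. Apply the singular value bound with $t=2\sqrt{\log p}$, a union bound over $k$, and interlacing. Since $\bar\psi+d\le1$, we get

$$
\lambda_2(Y_k)\le\mu+\lambda_2(R_k)\le\mu+\bar\psi+d+O(\eta)\le\mu+\bar\psi+\frac{(1-\epsilon)\rho+o(1)}{\kappa}.\tag{A.2}
$$

We next bound $\theta_k$. The matrix $b_kb_k^T-\mu J$ has rank at most two and trace $\|b_k\|_2^2-\mu m_k\ge cm_k$. Its two possibly nonzero eigenvalues have product $-\mu m_k^2\sigma_k^2$, where $\sigma_k^2$ is the variance of the loadings in $G_k$. Consequently

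$$
\theta_k\le\|b_k\|_2^2-\mu m_k+C\mu m_k\sigma_k^2+2+\delta m_k .
$$

If $\beta$ is the smallest of all the loadings, then

$$
\sum_km_k\sigma_k^2\le\sum_k\sum_{i\in G_k}\{b_k(i)^2-\beta^2\}=p(\psi_{\max}-\bar\psi)\le pd\le p/\kappa .
$$

Hence $p^{-1}\sum_k\theta_k\le\rho-\mu+o(1/\kappa)$, and the number $h$ in (2.3) satisfies

$$
1\ge h\ge\mu+\bar\psi+\{\rho+o(1)\}/\kappa .
$$

By (A.2), $\lambda_2(Y_k)\le h$. Also $T=\kappa h=o(m_{\min})$, so $\theta_k\ge T$ and $T\le(1-\epsilon)\gamma$.

It follows that $\Omega=\operatorname{diag}\{f(Y_k)\}$ is the right side of (2.3). By Lemma 1, $u_k$ can be taken positive, so $Y_k$ is admissible for $f(Y_k)$. The definition of $h$ gives $\sum_k\operatorname{tr}\{Y_kf(Y_k)\}=p$. Under A3, Lemma 2 and Proposition 1(b) now prove (2.3).

Suppose instead that all loadings lie in $[\beta,7\beta/4]$. Lemma 1 gives $w_k(i)=b_k(i)-\mu a_k+o(\mu)$. Multiplying $w_k$ by $1+8\mu a_k/(11\beta)$ yields

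$$
w_k(i)-b_k(i)=\mu a_k\{8b_k(i)/(11\beta)-1\}+o(\mu).
$$

Since $a_k\le1/\beta$, we can take $a_k'=3/(11\beta)$. The left side of A3 is then at most $21/22$, so Lemma 2 applies again.

When $\Phi=I$, the Sherman–Morrison formula shows that $\Omega_0$ has the signs of (2.3).

Finally, in the setting of (2.4), Lemma 1 gives $u_k(i)u_k(j)=\{1+O(\mu)\}/m$ and $h=1-\rho+O(\mu+1/\kappa)$. Each block of $\Omega_0$ is $(1-\rho)^{-1}[I-\{1+O(1/m)\}J/m]$. Summing along rows gives an error $O(\mu+1/\kappa)$. ∎

### A.5. Proof of Theorem 3

Put $\psi=1-\rho$, $y=m/n$, $d=\psi(2\sqrt y+y)$, and $\bar d=\min(d,1)$. With $\delta$ as in Section A.4, B2 gives $\delta=o(\bar d^{\,2})$ and, eventually, $1/m\le\delta$. The high probability events used below do not depend on $\mu$ or $\kappa$.

Suppose $\widehat\Omega=\widehat\Omega_{\mu,\kappa}$ is sign correct and $\kappa\ge(1+\epsilon)\rho/d$. We may take $\kappa$ finite, since the unconstrained solution solves (2.1) for all large $\kappa$. As $\widehat\Omega\neq I$, we have $\kappa>1$ and $\mu<\rho+\delta$.

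Let $h=1/\lambda_{\max}(\widehat\Omega)$ and $T=\kappa h$, so that $h\le1\le T$ and $h<T$. Each block of $\widehat\Omega$ minimizes its own objective over $\mathcal B(h,T)$. By Proposition 1(a) and the sign pattern, that block is $f(Y_k)$, where

$$
Y_k=R_k-\mu(J-I)=x_0I+(\rho-\mu)J+E_k,\qquad x_0=\psi+\mu .
$$

Here $E_k$ has zero diagonal and $\|E_k\|_{\max}\le\delta$. Testing with the constant vector gives

$$
\theta_k=\lambda_1(Y_k)\ge1+(m-1)(\rho-\mu-\delta).\tag{A.3}
$$

*Step 1: an upper bound on $h$.* For every real $x$ we have $hxf(x)\le x$. For $x\ge0$ we also have $hxf(x)\le1+x/\kappa$. Apply the second bound to each $\theta_k$ and the first to the other eigenvalues. Proposition 1(c) gives

$$
hp=\sum_kh\operatorname{tr}\{Y_kf(Y_k)\}\le\sum_k(m-\theta_k+1+\theta_k/\kappa).
$$

With (A.3), this yields

$$
h\le x_0+\rho/\kappa+2\delta\le x_0+d/(1+\epsilon)+2\delta.\tag{A.4}
$$

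*Step 2: correct signs restrict the spectrum.* Let $x_1\ge\dots\ge x_m$ be the eigenvalues of $Y_1$. The matrix $A=f(Y_1)-f(x_1)I$ is positive semidefinite and has negative off-diagonal entries. Thus $0\le\operatorname{tr}(AJ)=\operatorname{tr}A-|A|_1$, and

$$
\operatorname{tr}(AY_1)=x_0\operatorname{tr}A+(\rho-\mu)\operatorname{tr}(AJ)+\operatorname{tr}(AE_1)\ge z\operatorname{tr}A,
$$

where $z=x_0-2\delta<1$. In terms of eigenvalues, this says

$$
\sum_{j\ge2}\{f(z)-f(x_j)\}(x_j-z)\le\{f(z)-f(x_1)\}\sum_{j\ge2}(x_j-z).\tag{A.5}
$$

Every term on the left is nonnegative. By (A.3) and $\operatorname{tr}Y_1=m$, the last sum is at most $3\delta m$.

*Step 3: many eigenvalues exceed $h$.* Fix $1/(1+\epsilon)<q<q'<1$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $N_1^TN_1/n$. With high probability, at least $c\min(m,n)$ of them exceed $1+q'(2\sqrt y+y)$. It is enough to check this along subsequences.

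- If $y\to0$, the empirical law of $(\nu_j-1)/(2\sqrt y)$ tends to the semicircle law on $[-1,1]$ (Bai and Yin (1988)).
- If $y\to y_0\in(0,\infty)$, the limiting law of the $\nu_j$ has right endpoint $(1+\sqrt{y_0})^2$ (Marčenko and Pastur (1967)).
- If $y\to\infty$, all $n-1$ nonzero $\nu_j$ equal $y\{1+o(1)\}$, by the singular value bound.

Interlacing gives $x_j\ge\mu+\lambda_{j+1}(R_1)\ge\mu+(1-\delta)\psi\nu_{j+2}$. Therefore, with $x_+=x_0+qd$,

$$
\sum_{j\ge2:\ x_j\ge x_+}(x_j-z)\ge c\min(m,n)\,d\ge cm\bar d.\tag{A.6}
$$

*Step 4: contradiction.* By (A.4), $x_+-\max(z,h)\ge cd$. Since $\max(z,h)<T$ and $x_1\ge x_+$, we have $f(z)>f(x_1)$. The ratio

$$
\{f(z)-f(x_+)\}/\{f(z)-f(x_1)\}
$$

equals one if $x_+\ge T$. Otherwise it is at least $1-\max(z,h)/x_+\ge cd/(2+d)$. In both cases it is at least $c\bar d$. Now (A.5) and (A.6) give $c\bar d^{\,2}\le3\delta$, which is false for large $n$. ∎

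### A.6. Proof of Theorem 4

Let $\ell=\log p$. Write $R_{kl}$ for the $2\times2$ blocks of $R$, let $P$ swap two coordinates, and put $\Pi=\operatorname{diag}(P,\dots,P)$.

*Gaussian approximation.* Whitening the data gives independent columns $g_i\sim N(0,I_{n-1})$. Since $\|\Gamma_0^{1/2}-I\|_\infty=O(\eta)$, with high probability

$$
R(i,j)=\Gamma_0(i,j)+g_i^Tg_j/n+O(\eta^2)\quad\text{for all }i\ne j .
$$

For the $k$th pair $\{i,i'\}$, let $e_i,e_{i'}$ be the Gram–Schmidt orthonormalization of $g_i,g_{i'}$. Put $\xi_{ii'}=e_i^Tg_{i'}$, and for $j$ outside the pair put $\xi_{ij}=e_i^Tg_j$ and $\xi_{i'j}=e_{i'}^Tg_j$. For each fixed $k$, these $2p-3$ variables are independent standard normals. The corresponding entries of $R-\Gamma_0$ equal $\xi/\sqrt n+O(\eta^2)$, uniformly in $k$.

We also have

$$
\begin{aligned}
\min_kR_{kk}(1,2)&=\{r-\sqrt2+o_{\rm P}(1)\}\eta,\\
\max_{k\ne l}\|R_{kl}\|_{\max}&=\{2+o_{\rm P}(1)\}\eta,\\
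\max_{k\ne l}|R_{kl}(1,1)-R_{kl}(2,2)|&=\{2\sqrt2+o_{\rm P}(1)\}\eta .
\end{aligned}\tag{A.7}
$$

The first line concerns the minimum of $p/2$ independent normals. In the other two, the upper bounds are union bounds. For the lower bounds, condition on the first half of the pairs, and take $k$ in that half and $l$ in the other. The relevant inner products form order $p^2$ jointly Gaussian variables with uniformly vanishing correlations. Their variances are $\{1+o(1)\}/n$ and $\{2+o(1)\}/n$, respectively. Slepian's comparison with equicorrelated variables gives the claims.

*Part 3* follows from (2.2) and the first two lines of (A.7).

*Part 1.* Fix $t'\in(\sqrt2,t)$. Independent standard normals satisfy $\mathrm P(|\xi|+|\xi'|>2t'\sqrt\ell)\le4p^{-t'^2}=o(p^{-2})$. So, with high probability, the absolute values of any two entries of an off-diagonal block $R_{kl}$ sum to at most $2\mu$. In particular, at most one exceeds $\mu$.

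Let $z_{kl}$ be the signed excess of that entry, or zero if there is none. Set $Y_{kl}=z_{kl}I$ if the entry is on the diagonal of the block, and $Y_{kl}=z_{kl}P$ otherwise. The bound on pairs of entries gives $\|Y_{kl}-R_{kl}\|_{\max}\le\mu$. Set $Y_{kk}=I+v_kP$, where $v_k=R_{kk}(1,2)-\mu$. Then $Y$ commutes with $\Pi$.

For the $k$th pair, define

$$
U_k=-\xi_{ii'}+\sum(|\xi|-t'\sqrt\ell)_+,
$$

where the sum runs over its other $2p-4$ variables. Since $t'>\sqrt2$, completing the square gives

$$
\mathrm E\exp\{\sqrt{2\ell}\,(|\xi|-t'\sqrt\ell)_+\}\le1+2p^{-t'^2/2}.
$$

Hence $\mathrm E\exp(\sqrt{2\ell}\,U_k)\le2p$ for large $p$. Fix $\zeta\in(0,r-t-\sqrt2)$. By Markov's inequality,

$$
\mathrm P\{U_k>(\sqrt2+\zeta)\sqrt\ell\}\le2p^{-1-\sqrt2\zeta}.
$$

So, with high probability, for all $k$,

$$
v_k-\sum_{l\ne k}|z_{kl}|\ge(r-t)\eta-U_k/\sqrt n-o(\eta)\ge c\eta .
$$

On the $\pm1$ eigenspace of $\Pi$, the matrix $Y-I$ has diagonal entries $\pm v_k$ and off-diagonal entries of modulus $|z_{kl}|$. By Gershgorin's theorem, $Y\succeq(1+c\eta)I$ on the $+1$ eigenspace and $Y\preceq(1-c\eta)I$ on the $-1$ eigenspace.

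Take $h=1-(1-\kappa^{-1})p^{-1}\sum_k(1+v_k)$ and $T=\kappa h$. Both are $1+o(\eta)$, so

$$
f(Y)=h^{-1}\{I-(1-\kappa^{-1})(I+\Pi)/2\}.
$$

This matrix has the signs of $\Omega_0$, the matrix $Y$ is admissible for it, and $\operatorname{tr}\{Yf(Y)\}=p$. Proposition 1(b) identifies it with the estimator.

*Part 2.* Suppose $\widehat\Omega_{\mu,\kappa}$ is sign correct. Let $1/h$ and $1/T$ be its extreme eigenvalues, so $h\le1\le T$ and $h<T$. As in Section A.5, its $k$th block is $f(I+v_kP)$. The off-diagonal entry $\{f(1+v_k)-f(1-v_k)\}/2$ is negative, so every $v_k$ is positive. By (A.7), $\mu\le\{r-\sqrt2+o(1)\}\eta$.

The nonincreasing function $f$ is not constant on any neighborhood of $1$. Therefore $f(1+v_k)<f(1-v_l)$ for all $k$ and $l$, and $\Pi$ is a function of $\widehat\Omega_{\mu,\kappa}$. Write $\widehat\Omega_{\mu,\kappa}=f(Y)$ with $Y$ admissible. Then $Y$ commutes with $\Pi$, which forces $Y_{kl}(1,1)=Y_{kl}(2,2)$. The last line of (A.7) gives $\mu\ge\{\sqrt2-o(1)\}\eta$. The two bounds on $\mu$ are incompatible when $r<2\sqrt2$. ∎
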